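# Bilevel and Overlapping Group Selection using Global-local Shrinkage Priors with a Shared Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a normal linear model with known error variance and grouped regressors, in which the individual active variables are to be selected. We first study priors that multiply global, group and local scales, such as the grouped horseshoe and the group inverse-gamma gamma prior with fixed shape parameters. Under an orthogonal design with one partly active group of fixed size, their half-thresholding rules need, to first order, as much signal as a rule that ignores the groups. This holds for every prior on the global scale.

We then let the variables share a fixed total $\alpha$ of horseshoe scale, whose allocation is learned from the data. The expected number of false selections is at most $2\alpha/(1-\alpha)$, for every coefficient vector and every prior on the allocation. This holds for orthogonal designs and, with a flat prior on a working variance, for i.i.d. Gaussian designs with any number of columns. In these designs an explicit allocation borrows strength across overlapping groups and is selection consistent under stated signal and sample size conditions. For an orthogonal design with disjoint groups of equal size and comparable sparsity, we find the exact threshold for bilevel selection. The full Bayes rule is within a factor of two of it, and an empirical Bayes version attains it. Neither uses the sparsity levels.

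## 1 Introduction

Regressors often come in groups, such as the variants in a gene or the genes in a pathway. An active group usually has inactive members, and a variable may belong to several groups. One then wants to identify the active variables and to use the groups to make this easier. We consider the model
$$
\mathbf y=\sum_{j=1}^p\mathbf x_j\beta_j+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N_n(\mathbf 0,\sigma^2I_n),\tag{1.1}
$$
with $\sigma$ known. The groups $B_1,\dots,B_G$ have sizes $m_g$ and cover $\{1,\dots,p\}$. The strength of a true coefficient $\beta_j^0$ is $r_j=\sqrt n|\beta_j^0|/\sigma$.

Without groups, exact selection of $K$ variables under an orthogonal design requires a strength of about $\sqrt{2\log(p-K)}+\sqrt{2\log K}$; see Butucea et al. (2018) [3]. Penalized methods for overlapping groups and for sparsity at two levels were studied by Jacob et al. (2009) [9] and Cai et al. (2022) [4]. Suppose that $s$ disjoint groups of size $m$ each contain about $k$ active variables. Liu et al. (2025) [10] showed, under a restricted isometry condition, that the squared strength required has order $k^{-1}\log G+\log(sm)$. Groups can therefore save a factor of order $k$. Their upper and lower constants differ, and their algorithm is tuned with the sparsity levels.

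On the Bayesian side, Xu and Ghosh (2015) [17] used spike and slab priors at both levels. Xu et al. (2016, 2017) [18, 19] and Boss et al. (2023) [2] proposed continuous priors that multiply global, group and local scales. A continuous prior needs a selection rule, and a standard choice is the half-thresholding (HT) rule of Carvalho et al. (2010) [5]. Tang et al. (2018) [16] studied its oracle property for individual variables. Song and Liang (2023) [14] treated another rule under general designs, with identically distributed coefficients.

Paul, Ghosh and Chakrabarti (2023) [11] proved the oracle property of the HT rule for selecting whole groups under a block orthogonal design. They left two problems open: bilevel selection and overlapping groups. With strong signals, either can be handled by ignoring the groups. The substantial question is whether a continuous prior can lower the threshold inside an active group without selecting the inactive members of that group.

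Our contributions are as follows.

1. Product priors with fixed, regular scale distributions cannot do this through the HT rule. They already fail under an orthogonal design with one active group of fixed size (Theorem 1).
2. We constrain the horseshoe scales to have a fixed total. For orthogonal and i.i.d. Gaussian designs, this controls false selections in finite samples, with no condition on the coefficients (Theorem 2).
3. In the same designs, one such prior is selection consistent for overlapping groups. It suffices that $r_j^2$ exceed a constant multiple of $k_g^{-1}\log G+\log(KDm_g/\alpha)$ for some group $g$ containing $j$, with $\alpha\to0$. Here $k_g$ counts the active members of $g$, and $D$ bounds the number of groups containing a variable. Gaussian designs also need a sample size condition. For orthogonal designs we obtain asymptotic normality when the sum of $r_j^{-2}$ over active variables tends to zero (Theorems 3 and 4).
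4. An empirical Bayes version allows arbitrary correlation within the groups of a block orthogonal design (Theorem 5). For orthogonal designs with equal disjoint groups of comparable sparsity, it attains the exact minimax threshold (Theorem 6).

Several ingredients have precedents. Scales on a simplex appear in the Dirichlet–Laplace prior [1]. Piironen and Vehtari (2017) [12] calibrate the horseshoe by its prior effective model size, and Castillo et al. (2015) [6] obtain selection consistency by making the prior odds of larger models small. Our working variance prior gives a superharmonic function of the kind used by Stein (1981) [15]. Familywise error control with learned weights or orderings is studied in [7, 8, 13], and our empirical Bayes rule uses the independence idea of [8]. The full Bayes rule needs no splitting or masking of the data.

Section 2 describes the priors and rules, and Section 3 states their properties. Proofs are in Section 4, and Section 5 concludes.

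### 1.1 Notation

Let $\mathcal A=\{j:\beta^0_j\ne0\}$, $K=|\mathcal A|$ and $k_g=|\mathcal A\cap B_g|$. A group is active if $k_g>0$. Each variable belongs to at most $D$ groups. We write $\mathcal D$ for the data, $\Pi(\cdot\mid\mathcal D)$ for the posterior, and $P_T$ for the projection onto the span of $\{\mathbf x_j:j\in T\}$. Limits are taken along sequences of problems. The positive constants $c,C$ may change between occurrences.

## 2 Prior Construction and the Half-Thresholding Rules

We use three kinds of design.

- **(D1)** Orthogonal: $\mathbf X^{\mathrm T}\mathbf X=nI_p$.
- **(D2)** Gaussian: $\mathbf X$ has i.i.d. $N(0,1)$ entries independent of $\boldsymbol\epsilon$, with $n\ge3$ and $p$ arbitrary. Probabilities include the randomness of $\mathbf X$.
- **(D3)** Block orthogonal: the groups are disjoint, each submatrix $\mathbf X_g$ has full rank, and $\mathbf X_g^{\mathrm T}\mathbf X_{g'}=0$ for $g\neq g'$.

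### 2.1 Hierarchical form

Fix a *budget* $\alpha\in(0,1)$ and a distribution $Q$ on $\{\phi:\phi_j>0,\ \sum_j\phi_j\le1\}$. The prior is
$$
\beta_j\mid\lambda_j,\phi\overset{ind}{\sim}N\!\left(0,\frac{\sigma^2\tau_j^2\lambda_j^2}{\|\mathbf x_j\|^2}\right),\quad
\lambda_j\overset{iid}{\sim}C^+(0,1),\quad \tau_j=\alpha\phi_j,\quad \phi\sim Q,\tag{2.1}
$$
with $\phi$ independent of the $\lambda_j$. Under (D1) the likelihood is that of (1.1). Under (D2) we use the working likelihood $N_n(\mathbf X\boldsymbol\beta,v\sigma^2I_n)$, where $v$ has an independent Lebesgue prior on $[1,\infty)$. The data still follow (1.1), and the posterior is proper because $n\ge3$.

The groups enter through $Q$. Start at a group $g$ and visit a uniformly chosen member. Stop with probability $1/2$. Otherwise choose uniformly a group containing the current variable, and repeat. Let $\rho_g(j)$ be the probability of stopping at $j$. The *grouped allocation* is
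$$
\phi_j=\sum_{g=1}^G\omega_g\rho_g(j),\qquad \omega\sim\text{Dirichlet}(1/G,\dots,1/G).\tag{2.2}
$$
For disjoint groups this is simply $\phi_j=\omega_g/m_g$ for $j\in B_g$.

### 2.2 Motivation for the shared budget

Under (D1), the priors of [2] and [18] can be written as
$$
\sqrt n\,\beta_j/\sigma\mid u_j\sim N(0,u_j),\qquad u_j=\tau^2\gamma_g^2\lambda_j^2,\qquad j\in B_g.\tag{2.3}
$$
Their HT rule selects the set $\widehat{\mathcal A}$ of those $j$ with $E\{u_j/(1+u_j)\mid\mathcal D\}>1/2$.

**Assumption 1.** All scales in (2.3) are independent. The $\lambda_j^2$ share one fixed positive continuous density, and the $\gamma_g^2$ share another. Further:

1. The density of $\lambda_j^2$ is $x^{-a-1}L(x)$ with $a>0$, where $L$ is bounded, and is bounded away from zero for large $x$.
2. Either the density of $\gamma_g^2$ has the same form with an index $b>0$, or all moments of $\gamma_g^2$ are finite. In the latter case we put $b=\infty$.
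3. For $\xi=\lambda_j^2$ and $\xi=\gamma_g^2$, we have $P(x<\xi\le2x)\ge cP(\xi\le x)$ for $0<x\le1$.

This covers the grouped horseshoe, and the group inverse-gamma gamma prior with fixed shape parameters.

**Theorem 1.** *Consider (D1) with $G\to\infty$ disjoint groups of fixed size $m$, and the prior (2.3) under Assumption 1. Let $\tau>0$ have any proper prior, possibly degenerate or depending on $G$. Fix $1\le k<m$ and $\delta\in(0,1)$. Suppose that the only nonzero coefficients are $k$ members of one group, each equal to $\mu\sigma/\sqrt n>0$. If $\mu^2\le2(1-\delta)\log G$, then*
$$\limsup P(\widehat{\mathcal A}=\mathcal A)<1.$$

In this example a rule that ignores the groups has threshold $\mu^2=2\log G$. We shall see that (2.1)–(2.2) has threshold $2k^{-1}\log G$. The proof identifies the obstacle: whenever the group scale helps an active variable, it also reaches order one with substantial posterior probability. The inactive members are then insufficiently shrunk. A shared budget lets a scale grow by a factor of order $G$ while remaining below $\alpha$.

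### 2.3 The Half-Thresholding (HT) rules

For (2.1), put $\kappa_j=1/(1+\tau_j^2\lambda_j^2)$. The full Bayes rule and estimator are
$$
\widehat{\mathcal A}^{\rm FB}=\{j:E(1-\kappa_j\mid\mathcal D)>1/2\},\qquad
\widehat\beta_j^{\rm HT}=E(\beta_j\mid\mathcal D)\,I\{j\in\widehat{\mathcal A}^{\rm FB}\}.\tag{2.4}
$$
A group is declared active when it contains a selected variable. Recovering $\mathcal A$ thus recovers both levels.

The empirical Bayes rule is defined under (D3). Let $z_j$ be the least squares estimate of $\beta_j$ divided by its standard error. For $T\subset B_g$, put $W_T=\|P_T\mathbf y\|^2/\sigma^2$ and
$$
{\rm BF}_T=E\big[\kappa^{|T|/2}e^{(1-\kappa)W_T/2}\big],\qquad \kappa=1/(1+\lambda^2),
$$
where the expectation is over $\lambda\sim C^+(0,1)$. This is the Bayes factor for $T$ under the global-local $g$-prior of [11] with unit global scale. For $j\in B_g$, summarize the evidence from the other members by
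$$
b_j=\frac{\alpha}{G}\sum_{T\subset B_g\setminus\{j\}}2^{-|T|-1}\binom{m_g}{|T|}^{-1}{\rm BF}_T .
$$
Let $F_g(x)=m_g^{-1}\sum_{j\in B_g}\min(x,b_j)$, and let $c_g\in(0,1]$ be the unique solution of $c_g+\sum_{g'\ne g}F_{g'}(c_g)=1$. Define
$$
\widehat\tau_j=\frac{\alpha\min(c_g,b_j)}{m_g},\qquad
\widehat{\mathcal A}^{\rm EB}=\{j:E(1-\kappa_j\mid z_j,\widehat\tau_j)>1/2\}.\tag{2.5}
$$
The last expectation is the usual horseshoe shrinkage weight for one observation $z_j$ with unit variance and global scale $\widehat\tau_j$.

## 3 Main Theoretical Results

### 3.1 False selections in finite samples

**Theorem 2.** *Under (D1) or (D2), for every $Q$, every $\alpha\in(0,1)$ and every $\boldsymbol\beta^0\in\mathbb R^p$,*
$$
E\big|\widehat{\mathcal A}^{\rm FB}\setminus\mathcal A\big|\le\frac{2\alpha}{1-\alpha}.
$$
*Under (D3), the same bound holds for $\widehat{\mathcal A}^{\rm EB}$.*

**Remark 1.** In particular, the familywise error rate is controlled in the strong sense. No sparsity or minimum signal is needed, and the groups may be unrelated to the truth. Since $Q$ is arbitrary, it may also encode trees, networks or covariates.

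### 3.2 Oracle properties of the full Bayes rule

For $T\subset\{1,\dots,p\}$, let $M(T)=E_Q\prod_{j\in T}\phi_j$. Consider the following conditions, with $\delta>0$ fixed.

- **(A1)** There are numbers $\ell_j\ge\log K$ such that $M(\mathcal A\setminus R)\le M(\mathcal A)\exp(\sum_{j\in R}\ell_j)$ for all $R\subset\mathcal A$.
- **(A2)** $\alpha\to0$, and every $j\in\mathcal A$ satisfies
$$r_j\ge(1+\delta)\big\{\sqrt{2\ell_j+2\log(1/\alpha)}+\sqrt{2\log K}\big\}.$$
- **(A3)** $\sum_{j\in\mathcal A}\{\ell_j+\log(r_j/\alpha)\}=o(n)$.

The number $\ell_j$ measures how hard it is for the prior to predict the location of $j$ from the other active variables. It replaces $\log p$ in the signal condition.

**Theorem 3.** *Assume (A1) and (A2). Assume also either (D1), or (D2) together with (A3). Then*
$$P(\widehat{\mathcal A}^{\rm FB}=\mathcal A)\to1.$$
*Under (D1), if in addition $\sum_{j\in\mathcal A}r_j^{-2}\to0$, then for any unit vectors $\mathbf w$,*
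$$
\sqrt n\,\mathbf w^{\mathrm T}\big(\widehat{\boldsymbol\beta}^{\rm HT}_{\mathcal A}-\boldsymbol\beta^0_{\mathcal A}\big)\xrightarrow{d}N(0,\sigma^2).
$$

**Theorem 4.** *For the grouped allocation (2.2), with any pattern of overlap and any $\mathcal A$, condition (A1) holds with*
$$
\ell_j=\min_{g:\,j\in B_g}\left\{\frac{2\log G}{k_g}+\log(4KDm_g^2)\right\}.\tag{3.1}
$$
*If the groups are disjoint, it holds with $\ell_j=k_g^{-1}\log G+\log(Km_g)$ for $j\in B_g$.*

**Remark 2.** Theorems 3 and 4 answer both questions of [11] under (D1), and their selection part under (D2). Each variable benefits from its most favourable group, although the prior knows neither that group nor the $k_g$. Under (D2), $p$ may be much larger than $n$.

**Remark 3.** Suppose that a fixed design satisfies $\mathbf X^{\mathrm T}\mathbf X\succeq cnI_p$. Add to the least squares estimate independent centered Gaussian noise with covariance $\sigma^2\{(cn)^{-1}I_p-(\mathbf X^{\mathrm T}\mathbf X)^{-1}\}$. This produces the experiment (D1) with $n$ replaced by $cn$. The selection guarantees therefore extend to such designs through a randomized rule, at a constant cost in signal strength.

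### 3.3 The empirical Bayes rule and the exact threshold

Under (D3), let $s$ bound the number of active groups. Put $\vartheta_j=Ez_j$. For $j\in B_g$ and $T\subset B_g\setminus\{j\}$, put
$$\chi_{j,T}=\big(\vartheta_j^2+\|P_T\mathbf X\boldsymbol\beta^0\|^2/\sigma^2\big)^{1/2}.$$

**Theorem 5.** *For each $\delta>0$ there is a constant $C_\delta$ with the following property. Assume (D3) and $\alpha\to0$. Suppose that every active $j\in B_g$ satisfies*
$$
|\vartheta_j|\ge(1+\delta)\big\{\sqrt{2\log(sm_g/\alpha)}+\sqrt{2\log K}\big\}
$$
*and, for some $T\subset B_g\setminus\{j\}$,*
$$
\chi_{j,T}\ge(1+\delta)\left\{\sqrt{2\log\Big(\alpha^{-2}Gm_g\tbinom{m_g}{|T|}\Big)}+\sqrt{2\log K}\right\}+C_\delta\sqrt{|T|}.
$$
*Then $P(\widehat{\mathcal A}^{\rm EB}=\mathcal A)\to1$.*

**Remark 4.** With bounded group sizes, as in [11], take $T=B_g\setminus\{j\}$. Then $\chi_{j,T}=\|\mathbf X_g\boldsymbol\beta_g^0\|/\sigma$. Only the group as a whole has to overcome the $\log G$ term, whatever the correlations inside it.

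Now take $G$ disjoint groups of size $m$. Let $\Theta(s,k,\mu)$ consist of the vectors with at most $s$ active groups, with $k\le k_g\le2k$ in each of them, and with $r_j\ge\mu$ for all $j\in\mathcal A$. Define $\mu_*=\max(\mu_1,\mu_2)$, where
$$
\mu_1=\sqrt{2\log(sm)}+\sqrt{2\log(sk)},\qquad
\mu_2=\sqrt{\frac{2\log G}{k}+2\log\frac mk}+\sqrt{\frac{2\log s}{k}}.
$$

**Theorem 6.** *Let $G\to\infty$, $1\le s\le G/2$ and $1\le k\le m/2$, and fix $\delta\in(0,1)$. Let $\alpha\to0$ with $\log(1/\alpha)=o(\mu_*^2)$.*

1. *If $\mu\le(1-\delta)\mu_*$, then $\inf_{\widehat{\mathcal A}}\sup_{\Theta(s,k,\mu)}P(\widehat{\mathcal A}\ne\mathcal A)\to1$ under (D1), the infimum being over all rules. The same holds under (D2) if $k\mu_*^2=o(n)$.*
2. *If $\mu\ge(1+\delta)\mu_*$, then under (D1) the rule $\widehat{\mathcal A}^{\rm EB}$ is selection consistent uniformly over $\Theta(s,k,\mu)$.*
3. *Under (D1), the rule $\widehat{\mathcal A}^{\rm FB}$ with allocation (2.2) is uniformly selection consistent if $\mu\ge2\mu_*$. When $\log(sk)=o(\mu_*^2)$, it suffices that $\mu\ge(1+\delta)\mu_*$. Under (D2), both consistency statements hold along sequences with $sk\mu_*^2+\sum_{j\in\mathcal A}\log r_j=o(n)$.*

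**Remark 5.** Since $\mu_*^2\ge\max(2\log k,\,2k^{-1}\log G)\ge c\log\log G$, the choice $\alpha=1/\log\log G$ always qualifies. Both rules thus adapt to $s$, $k$ and $\mu$. Part 2 includes the regime of [11] in which $s$ grows like a power of $G$.

## 4 Proofs

Take $\sigma=1$. Put $e_j=\mathbf x_j/\|\mathbf x_j\|$ and $\theta_j=\|\mathbf x_j\|\beta_j$, and let $\mathbf E_T$ have columns $e_j$, $j\in T$. For the prior (2.1), put $u_j=\tau_j^2\lambda_j^2$. The likelihood is proportional to $f(\mathbf y-\sum_j\theta_je_j)$, where
$$
f(w)=e^{-\|w\|^2/2}\ \text{ under (D1)},\qquad f(w)=\int_1^\infty v^{-n/2}e^{-\|w\|^2/(2v)}dv\ \text{ under (D2)}.
$$
We begin with two lemmas.

**Lemma 1.** *Let $\theta\mid u\sim N(0,u)$, where $u=\tau^2\lambda^2$, $\lambda\sim C^+(0,1)$ and $0<\tau\le1$. Let $\pi_\tau$ be the density of $\theta$, $\kappa=1/(1+u)$ and $c_0=(2/\pi^3)^{1/2}$. Then $E\kappa=1/(1+\tau)$, and for $|\theta|>3$,*
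$$
(1-\tau)\frac{c_0\tau}{\theta^2}\le\pi_\tau(\theta)\le\frac{c_0\tau}{\theta^2},\qquad E(\kappa\mid\theta)\le\frac2{\theta^2}.
$$

*Proof.* The formula for $E\kappa$ follows by partial fractions. The density of $u$ is $\tau\pi^{-1}u^{-3/2}$ times the factor $u/(u+\tau^2)$. Without this factor, $\pi_\tau(\theta)$ would equal $c_0\tau/\theta^2$, and $1/u$ given $\theta$ would be exponential with mean $2/\theta^2$. The factor lies between $1-\tau^2/u$ and $1$, which gives the density bounds. It is increasing in $u$, so it can only decrease $E(1/u\mid\theta)$. Finally, $\kappa\le1/u$. ∎

Write $N=\mathcal A^c$. Let $\Pi_{\mathcal A}$ be the following law of $(\phi,\theta_{\mathcal A},u_N)$. Draw $(\phi,\theta_{\mathcal A})$ from the posterior based on the likelihood $f(\mathbf y-\mathbf E_{\mathcal A}\theta_{\mathcal A})$, and then draw $u_N$ from its prior given $\phi$. This law is measurable with respect to $\mathcal F$, where $\mathcal F$ is generated by $\mathbf E_{\mathcal A}^{\mathrm T}\mathbf y$ under (D1) and by $(\mathbf y,\mathbf X_{\mathcal A})$ under (D2).

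**Lemma 2.** *Under (D1) or (D2), every nonnegative function $\Psi$ of $(\phi,\theta_{\mathcal A},u_N)$ satisfies*
$$E\{\Pi(\Psi\mid\mathcal D)\mid\mathcal F\}\le\Pi_{\mathcal A}(\Psi)/(1-\alpha).$$

*Proof.* Put $w=\mathbf y-\mathbf E_{\mathcal A}\theta_{\mathcal A}$ and $\nu=\mathbf E_N\theta_N$. Let $J$ be the average of $f(w-\nu)/f(w)$ over the prior of $\theta_N$ given $u_N$. Then $\Pi(\Psi\mid\mathcal D)=\Pi_{\mathcal A}(\Psi J)/\Pi_{\mathcal A}(J)$.

In both designs, $f(w-\nu)+f(w+\nu)\ge2f(w)e^{-\|\nu\|^2/2}$. Let $U={\rm diag}(u_N)$. Symmetry of the prior and Hadamard's inequality give
$$
J\ge\det(I+U^{1/2}\mathbf E_N^{\mathrm T}\mathbf E_NU^{1/2})^{-1/2}\ge\prod_{j\in N}\kappa_j^{1/2}\ge\prod_{j\in N}\kappa_j.
$$
Given $\phi$, the last product has prior mean at least $1-\sum_j\tau_j$. Hence $\Pi_{\mathcal A}(J)\ge1-\alpha$.

It remains to show that $E(J\mid\mathcal F)\le1$ for fixed parameter values. Under (D1), $J$ is a likelihood ratio for $\mathbf E_N^{\mathrm T}\mathbf y$, which is standard normal and independent of $\mathcal F$. Under (D2), the heat equation gives $\nabla^2f(w)=-2e^{-\|w\|^2/2}$, so $f$ is superharmonic. For fixed $\theta_N$, the vector $\nu$ is spherically symmetric and independent of $\mathcal F$. The mean value inequality then yields $E\{f(w-\nu)\mid\mathcal F\}\le f(w)$. ∎

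**Proof of Theorem 1.** Put $z_j=e_j^{\mathrm T}\mathbf y$ and $a_*=\min(a,b)$. Write $V=\tau^2\gamma_g^2$ for the group under discussion. Given $\tau$, the groups are independent a posteriori. The likelihood ratio of $u_j=u$ is
$$R_u(z_j)=(1+u)^{-1/2}\exp\{uz_j^2/(2+2u)\}.$$

Let $\nu_j$ be the posterior law of $u_j$. If $z_j^2/2$ is increased by $\Delta$ and the other data are unchanged, then $j$ is selected exactly when
$$
\int\frac{u-1}{u+1}\,e^{\Delta u/(1+u)}\,\nu_j(du)>0.\tag{4.1}
$$

Assumption 1 gives $P(2x<\lambda^2\le4x)\ge cP(x<\lambda^2\le2x)$ for all $x>0$, and its third part extends to any bounded range of $x$. Consequently, for fixed $0<\eta<H$ and $z_j\in[0,1]$,
$$
\nu_j(\eta<u\le H)\le C\nu_j(u>H),\qquad \Pi(u_j>H\mid V,\mathcal D)\ge c\ \text{ if }V\ge1.\tag{4.2}
$$
Both follow by conditioning on $V$, because $R_u(z_j)$ is bounded above and away from zero for $u\le2H$.

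Suppose that $P(\widehat{\mathcal A}=\mathcal A)\to1$ along a subsequence. Let $B_1=\{1,\dots,m\}$ and $\mathcal A=\{1,\dots,k\}$.

*Step 1: the global scale is small.* Let $\mathcal E$ be the event that all scores in group 2 lie in $[0,1]$, and let $j$ be the first member of that group. Put $x^2=2(1-\delta/4)\log G$. The number $S$ of inactive groups with scores in $[x,x+1]\times[0,1]^{m-1}$ is binomial, and its mean tends to infinity. By exchangeability, the probability of a selection error given that group 2 lies in this box is $E[S\,I\{\widehat{\mathcal A}\ne\mathcal A\}]/ES$. This tends to zero by the Cauchy–Schwarz inequality.

Condition on $\mathcal E$ and redraw $z_j$ conditionally on $[x,x+1]$. By the preceding paragraph, $j$ is then unselected with probability tending to one. Apply (4.1) with $\Delta=(1-\delta/4+o(1))\log G$, a small $\eta$, and $H=1/\eta$. By (4.2), the integral is at least
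$$
\tfrac12\nu_j(u>H)e^{(1-\eta)\Delta}-C\nu_j(u>H)e^{\Delta/2}-e^{\eta\Delta}.
$$
For $\eta$ small enough, nonselection therefore forces $\nu_j(u>H)\le G^{-1+\delta/3}$.

On $\mathcal E$ we also have $\Pi(u_j>H\mid\tau,\mathcal D)\ge c\min(\tau^{2a_*},1)$. To see this for $\tau\le1$, consider the event that $H<u_j\le2H$ and the other variances in the group are at most $2$. Its prior probability is at least $c\tau^{2a}$, by taking $\gamma_2^2\in[1,2]$. When $b<\infty$ it is also at least $c\tau^{2b}$, by taking $V\in[1,2]$. The likelihood ratio of the group is bounded below on this event and bounded above everywhere. For $\tau>1$, Assumption 1(3) gives $\Pi(V>1\mid\tau,\mathcal D)\ge c$, and (4.2) applies.

It follows that, conditionally on $\mathcal E$,
$$
\Pi(\tau^{2a_*}>G^{-1+\delta/2}\mid\mathcal D)\xrightarrow{P}0.\tag{4.3}
$$

*Step 2: selection needs a large group scale.* Let $\mathcal E'$ be the event that $z_i\in[\mu,\mu+1]$ for $i\le k$ and $z_i\in[0,1]$ for $k<i\le m$. Work on $\mathcal E'$, and fix $\tau$ with $\tau^{2a_*}\le G^{-1+\delta/2}$. Put $I(z)=\int_1^\infty R_u(z)u^{-a-1}du$. Then $ce^{z^2/3}\le I(z)\le Ce^{z^2/2}$, so $c\le I(z_i)\le G^{1-\delta+o(1)}$.

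For $V\le1$, splitting the integral at $u=\min(1,z^{-2})$ and at $u=1$ gives
$$
ER_{V\lambda^2}(z)\le C\{1+V^aI(z)\},\qquad E[R_{V\lambda^2}(z);V\lambda^2>1/3]\le CV^aI(z).
$$
For $V\in[1,2]$ we have $ER_{V\lambda^2}(z)\ge cI(z)$.

The normalizing constant of group 1 is at least $c$. The unnormalized mass of $\{V\le1,\ u_1>1/3\}$ is at most
$$
C\sum_{T:\ 1\in T\subset\mathcal A}E[V^{a|T|};V\le1]\prod_{i\in T}I(z_i).
$$
If $a|T|\le b$, then $a_*=a$ and the expectation is at most $C\tau^{2a|T|}\log(e/\tau)$. Such a term is $o(1)$, uniformly in the permitted $\tau$. If $a|T|>b$, the expectation is at most $C\tau^{2b}$. Such a term is at most a constant times the mass of $\{1<V\le2\}$, because that mass is at least $c\tau^{2b}\prod_{i\le k}I(z_i)$. With (4.2), we obtain
$$
\Pi(u_1>1/3\mid\tau,\mathcal D)\le C\,\Pi(V>1\mid\tau,\mathcal D)+o(1)\le C\,\Pi(u_m>3\mid\tau,\mathcal D)+o(1).\tag{4.4}
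$$

*Step 3: a false selection.* The event $\mathcal E\cap\mathcal E'$ has fixed positive probability. Conditionally on it, variable 1 is selected with probability tending to one, and this implies $\nu_1(u>1/3)\ge1/3$. By (4.3) and (4.4), $\nu_m(u>3)\ge c$ with conditional probability tending to one.

Redraw $z_m$ conditionally on $[x_0,x_0+1]$. The integral (4.1) for $j=m$ is at least $\frac c2e^{3\Delta/4}-e^{\Delta/2}$, which is positive for a large constant $x_0$. Thus, conditionally on an event of fixed positive probability, the inactive variable $m$ is selected with probability tending to one. This is a contradiction. ∎

**Proof of Theorem 2.** Apply Lemma 2 to $\Psi=\sum_{j\in N}(1-\kappa_j)$. Lemma 1 gives $\Pi_{\mathcal A}(\Psi)\le\alpha$, and each false selection contributes more than $1/2$ to $\Pi(\Psi\mid\mathcal D)$. This proves the first claim.

For the second, let $g_*$ maximize $c_g$. Then
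$$
\sum_j\widehat\tau_j=\alpha\sum_gF_g(c_g)\le\alpha\Big\{c_{g_*}+\sum_{g\ne g_*}F_g(c_{g_*})\Big\}=\alpha.
$$
The scale $\widehat\tau_j$ depends only on the projection of $\mathbf y$ onto the columns other than $j$, so it is independent of $z_j$. For inactive $j$, the first claim with $p=1$ gives $P(j\in\widehat{\mathcal A}^{\rm EB}\mid\widehat\tau_j)\le2\widehat\tau_j/(1-\alpha)$. Take expectations and sum over $j$. ∎

**Proof of Theorem 3.** Theorem 2 handles false selections, so we may assume $K\ge1$. By Lemma 1, $E(\kappa_j\mid\mathcal D)\le2/9+\Pi(|\theta_j|\le3\mid\mathcal D)$. By Lemma 2, it therefore suffices to prove
$$
\Pi_{\mathcal A}\big(\min_{j\in\mathcal A}|\theta_j|\le3\big)\xrightarrow{P}0.\tag{4.5}
$$

Under (D2), condition (A3) implies $K=o(n)$. Hence $\|\mathbf x_j\|^2/n\to1$ in probability, uniformly on $\mathcal A$. Condition on these norms, which are independent of the $e_j$. After reducing $\delta$ and changing signs, we may take $\theta_j^0=r_j$ in both designs. Put
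$$
t_j=\sqrt{2\ell_j+2\log(1/\alpha)},\qquad h=\sqrt{2\log K}+\{\log(1/\alpha)\}^{1/4},\qquad\zeta_j=e_j^{\mathrm T}\boldsymbol\epsilon.
$$
By (A2), $\min_jr_j\to\infty$. Since also $\ell_j\ge\log K$, there is $c_1=c_1(\delta)>0$ such that eventually
$$
2h\le r_j,\qquad h+t_j\le(1-c_1)r_j\qquad(j\in\mathcal A).\tag{4.6}
$$

Fix a small $\eta>0$. Let $\Omega$ be the event that $\max_{j\in\mathcal A}|\zeta_j|\le h$. Under (D2), require also that $\|\boldsymbol\epsilon\|\le(1+\eta)\sqrt n$ and that the singular values of $\mathbf E_{\mathcal A}$ lie in $[1-\eta,1+\eta]$. A union bound and the usual singular value bounds for Gaussian matrices give $P(\Omega)\to1$.

Write $d=\theta_{\mathcal A}^0-\theta_{\mathcal A}$, so that the likelihood is $f(\boldsymbol\epsilon+\mathbf E_{\mathcal A}d)$. We treat (D2) first.

*Step 1: localization.* Write $f(w)=e^{-\psi(\|w\|^2)}$. The function $\psi$ is concave, and $2\psi'(xn)$ is the mean of $1/v$ under the density proportional to $\exp\{-\frac n2(\log v+x/v)\}$ on $[1,\infty)$. For fixed $x\ge1$, this density concentrates at $v=x$. Consequently, for large $n$,
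$$
\tfrac12-C\eta\le\psi'\le\tfrac12\quad\text{on }[0,(1+11\eta)^2n].\tag{4.7}
$$

We have $\|\boldsymbol\epsilon\|^2=n+o_P(n)$ and $\|P_{\mathcal A}\boldsymbol\epsilon\|^2=o_P(n)$. With probability tending to one, $\|\boldsymbol\epsilon+\mathbf E_{\mathcal A}d\|^2$ is therefore at least $n(1+\eta^2/2)$ whenever $\|d\|>\eta\sqrt n$, and at most $n(1+\eta^2/4)$ whenever $d\in[-1,1]^K$. By (4.7), the likelihood on the first set is at most $e^{-c\eta^2n}$ times its minimum on the second.

The second set has prior mass $e^{-o(n)}$, by Lemma 1, (A3) and (A1) with $R=\mathcal A$. Hence $\Pi_{\mathcal A}(\|d\|>\eta\sqrt n)\to0$ in probability.

*Step 2: a given set of missed variables.* For nonempty $R\subset\mathcal A$, put $T=\mathcal A\setminus R$ and
$$
p_R=\Pi_{\mathcal A}\big(\|d\|\le\eta\sqrt n,\ \ |\theta_j|\le3\text{ on }R,\ \ |\theta_j|>3\text{ on }T\big).
$$
We may assume $\sum_{j\in R}r_j^2\le4\eta^2n$, since otherwise $p_R=0$.

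Let $q(\theta)=c_0\alpha/\theta^2$. On the set where all $|\theta_j|>3$, Lemma 1 shows that the marginal prior density of $\theta_T$ lies between $(1-\alpha)M(T)\prod_Tq(\theta_j)$ and $M(T)\prod_Tq(\theta_j)$. The same holds with $\mathcal A$ in place of $T$.

Put $\xi=\mathbf E_Td_T$. Let $\langle\cdot\rangle$ denote averaging over $\theta_T$ with density proportional to
$$
f(\boldsymbol\epsilon+\xi)\,I\{\|d_T\|\le\eta\sqrt n\}\prod_{j\in T}q(\theta_j)I\{|\theta_j|>3\}.
$$
This law does not involve $(e_j)_{j\in R}$. Let $\Lambda=f(\boldsymbol\epsilon+\xi+\mathbf E_Rd_R)/f(\boldsymbol\epsilon+\xi)$.

In the numerator of $p_R$, bound the prior probability of $\{|\theta_j|\le3\text{ on }R\}$ given $\phi$ by one. In the denominator, keep only $d_R\in[h-1,h]^R$ and the range of $\theta_T$ above. For $\alpha\le1/2$, condition (A1) gives
$$
p_R\le2\prod_{j\in R}\frac{e^{\ell_j}}{q(r_j)}\cdot
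\frac{\big\langle\sup_{|d_j-r_j|\le3,\ j\in R}\Lambda\big\rangle}{\big\langle\inf_{d_R\in[h-1,h]^R}\Lambda\big\rangle}.\tag{4.8}
$$

On $\Omega$, all arguments of $f$ in (4.8) have norm at most $(1+11\eta)\sqrt n$. Also $|d_j|\le2r_j$ and $|\zeta_j|\le r_j$ for $j\in R$. Expanding the squared norm and using (4.7),
$$
\Big|\log\Lambda+\sum_{j\in R}(d_j^2/2+d_j\zeta_j)\Big|\le\sum_{j\in R}\big(C\eta r_j^2+2r_j|e_j^{\mathrm T}\xi|\big).
$$
Replacing $d_j$ by $r_j$ in the numerator and by $h$ in the denominator changes each summand on the left by $O(r_j)$. By (4.6) and $h+\zeta_j\ge0$,
$$
\Big(\frac{r_j^2}2+r_j\zeta_j\Big)-\Big(\frac{h^2}2+h\zeta_j\Big)
=\frac{(r_j-h)^2}2+(r_j-h)(h+\zeta_j)\ge\frac{t_j^2+c_1^2r_j^2}{2}+h(h+\zeta_j).
$$
Moreover $e^{\ell_j}/q(r_j)=r_j^2e^{t_j^2/2}/c_0$. Apply Jensen's inequality $1/\langle e^{-Y}\rangle\le\langle e^Y\rangle$ to the denominator of (4.8). With $\xi'$ an independent copy of $\xi$, we obtain on $\Omega$
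$$
p_R\le2\Big\langle\prod_{j\in R}\exp\big\{-(c_1^2/2-C\eta)r_j^2-h^2-h\zeta_j+2r_j|e_j^{\mathrm T}\xi|+2r_j|e_j^{\mathrm T}\xi'|\big\}\Big\rangle.\tag{4.9}
$$

*Step 3: averaging over the missed columns.* Condition on $\boldsymbol\epsilon$ and $\mathbf E_T$. It suffices to consider $\|\boldsymbol\epsilon\|\le(1+\eta)\sqrt n$ and $\|\mathbf E_T\|_{\rm op}\le2$, since $\Omega$ fails otherwise. Then $\|\xi\|,\|\xi'\|\le2\eta\sqrt n$.

The vectors $e_j$, $j\in R$, are independent and uniform on the unit sphere, so $Ee^{e_j^{\mathrm T}w}\le e^{\|w\|^2/(2n)}$. Summing over the signs of the two absolute values gives
$$
E\exp\{-h\zeta_j+2r_j|e_j^{\mathrm T}\xi|+2r_j|e_j^{\mathrm T}\xi'|\}\le4e^{\{(1+\eta)h+8\eta r_j\}^2/2}\le4e^{h^2/2+C\eta r_j^2}.
$$
Choose $\eta$ small in terms of $c_1$. Since $e^{-h^2/2}\le1/K$, eventually
$$
E[p_RI_\Omega]\le2\prod_{j\in R}K^{-1}e^{-c_1^2r_j^2/4}\qquad\text{for all nonempty }R\subset\mathcal A.\tag{4.10}
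$$
The sum of these bounds is at most $2\{\exp(\max_je^{-c_1^2r_j^2/4})-1\}$, which tends to zero. With Step 1, this proves (4.5) under (D2).

Under (D1), omit Step 1 and all restrictions on $\|d\|$, $\|d_T\|$ and $\sum_Rr_j^2$. Now $\log\Lambda=-\sum_R(d_j^2/2+d_j\zeta_j)$ exactly, $e_j^{\mathrm T}\xi=0$, and the $\zeta_j$ are independent standard normals. Thus (4.9) and (4.10) hold again.

*Step 4: asymptotic normality.* Under (D1), put $z_j=r_j+\zeta_j$. Then $E(\theta_j\mid\mathcal D)=z_j-z_jE(\kappa_j\mid\mathcal D)$. Given $\phi$ and $|\theta_j|>3$, the posterior density of $\theta_j$ is within a factor of two of the density proportional to $\theta^{-2}e^{-(\theta-z_j)^2/2}$ on $|\theta|>3$. Lemma 1 therefore gives
$$E(\kappa_j\mid\mathcal D)\le Cz_j^{-2}+\Pi(|\theta_j|\le3\mid\mathcal D).$$
On $\Omega$ we have $r_j/2\le z_j\le2r_j$, so
$$
\|E(\theta_{\mathcal A}\mid\mathcal D)-z_{\mathcal A}\|\le C\Big(\sum_{j\in\mathcal A}r_j^{-2}\Big)^{1/2}+2\sum_{j\in\mathcal A}r_j\Pi(|\theta_j|\le3\mid\mathcal D).
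$$
By Lemma 2, the expectation of the last sum on $\Omega$ is at most $2\sum_R(\prod_{j\in R}r_j)E[p_RI_\Omega]$. This tends to zero by (4.10). Since $\mathbf w^{\mathrm T}\zeta_{\mathcal A}\sim N(0,1)$, selection consistency and Slutsky's theorem finish the proof. ∎

**Proof of Theorem 4.** Let $\Gamma_g$ be independent Gamma$(1/G,1)$ variables. Put $w_j=\sum_g\Gamma_g\rho_g(j)$ and $M_0(T)=E\prod_{j\in T}w_j$. The sum $\sum_g\Gamma_g$ is standard exponential and independent of the normalized vector $\omega$. Hence $M(T)=M_0(T)/|T|!$, and
$$
\frac{M(\mathcal A\setminus R)}{M(\mathcal A)}\le K^{|R|}\frac{M_0(\mathcal A\setminus R)}{M_0(\mathcal A)}.\tag{4.11}
$$

The moments $E\Gamma_g^t$ are nondecreasing in the integer $t\ge1$, and $E\Gamma_g=1/G$. For disjoint groups, $M_0$ factorizes over the groups. Removing $t$ active members of $B_g$ multiplies it by at most $m_g^t$ if $t<k_g$, and by at most $Gm_g^t$ if $t=k_g$. With (4.11), this proves the claim for disjoint groups.

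For general groups, $\rho_g(j)$ is half the expected number of visits to $j$. Thus, for $i,j\in B_g$,
$$
w_j\ge\frac{\Gamma_g}{2m_g},\qquad w_j\ge\frac{w_i}{2Dm_g}.\tag{4.12}
$$
Let $U\subset B_g$ be nonempty and disjoint from $T$. Increasing functions of $\Gamma_g$ are positively correlated, so the first inequality in (4.12) gives
$$
M_0(T\cup U)\ge G^{-1}(2m_g)^{-|U|}M_0(T).\tag{4.13}
$$

Next let $j\in B_g\setminus T$, and suppose that $U=T\cap B_g$ has $t\ge1$ elements. Let $Y$ be the geometric mean of $(w_i)_{i\in U}$. Let $E'$ denote expectation under the law tilted by $\prod_{i\in T\setminus U}w_i$. The second inequality in (4.12), Lyapunov's inequality and (4.13) give
$$
\frac{M_0(T\cup\{j\})}{M_0(T)}\ge\frac{E'Y^{t+1}}{2Dm_g\,E'Y^t}\ge\frac{(E'Y^t)^{1/t}}{2Dm_g}\ge\frac{G^{-1/t}}{4Dm_g^2}.\tag{4.14}
$$

Now rebuild $\mathcal A$ from $T=\mathcal A\setminus R$. At each stage choose the missing $j$ with the smallest $\ell_j$, and let $g$ attain the minimum in (3.1).

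- If $|T\cap B_g|\ge k_g/2$, add $j$ using (4.14).
- Otherwise add all missing active members of $B_g$ using (4.13). There are more than $k_g/2$ of them.

In either case $\log M_0$ falls by at most $\ell_j-\log K$ per added variable, and every added variable $i$ has $\ell_i\ge\ell_j$. Summing over the stages and using (4.11) proves (A1). ∎

**Proof of Theorem 5.** Theorem 2 handles false selections. By Lemma 1, a single observation $z$ with $|z|\ge4$ and scale $\tau\le1/2$ satisfies
$$\Pi(|\theta|\le3\mid z,\tau)\le Cz^2\tau^{-1}e^{-(|z|-3)^2/2}.$$
Fix $\eta>0$ with $(1-\eta)(1+\delta)>1$. Since $\widehat\tau_j\le\alpha\to0$, variable $j$ is eventually selected whenever
$$
(1-\eta)z_j^2/2\ge\log(1/\widehat\tau_j).\tag{4.15}
$$

In an inactive group, $E\,{\rm BF}_T=1$ and hence $Eb_j\le\alpha/G$. By Markov's inequality, the sum of $\sup_xF_g(x)$ over inactive groups is at most $1/2$ with probability at least $1-2\alpha$. On that event, $c_g\ge1/(2s)$ for every active group.

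Restricting the expectation defining ${\rm BF}_T$ to $\kappa\in[\eta/2,\eta]$ gives $\log{\rm BF}_T\ge(1-\eta)W_T/2-C_\eta(|T|+1)$. Therefore $\log(1/\widehat\tau_j)$ is at most the larger of
$$
\log\frac{2sm_g}{\alpha}\qquad\text{and}\qquad
\log\Big(\alpha^{-2}Gm_g\tbinom{m_g}{|T|}\Big)+C'_\eta(|T|+1)-(1-\eta)\frac{W_T}2.
$$

For each active $j$, fix the set $T$ from the hypothesis. The quantity $z_j^2+W_T$ is the squared norm of a Gaussian vector with identity covariance whose mean has norm $\chi_{j,T}$. Project this vector onto its mean, and take $h$ as in the proof of Theorem 3. A union bound shows that, with probability tending to one,
$$|z_j|\ge|\vartheta_j|-h,\qquad(z_j^2+W_T)^{1/2}\ge\chi_{j,T}-h\qquad\text{for all }j\in\mathcal A.$$
The hypotheses then give, eventually,
$$
\frac{z_j^2}2\ge(1+\delta)\log\frac{sm_g}\alpha,\qquad
\frac{z_j^2+W_T}2\ge(1+\delta)\log\Big(\alpha^{-2}Gm_g\tbinom{m_g}{|T|}\Big)+\frac{C_\delta^2|T|}2.
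$$
These imply (4.15) for large $C_\delta$ and small $\alpha$. ∎

**Proof of Theorem 6.** *Part 1.* The classes are nested, so we may take $\mu=(1-\delta)\mu_*$. We use finite subfamilies in which all nonzero coefficients equal $\mu/\sqrt n$. Maximum likelihood is the Bayes rule for the uniform prior on such a family. It therefore suffices to show that, with probability tending to one, another member fits better than the truth.

Put $\zeta_j=\mathbf x_j^{\mathrm T}\boldsymbol\epsilon/\sqrt n$ under (D1) and $\zeta_j=\mathbf x_j^{\mathrm T}\boldsymbol\epsilon/\|\boldsymbol\epsilon\|$ under (D2). These are independent standard normals. Exchange $R\subset\mathcal A$ for $R'\subset\mathcal A^c$, where both sets have size $t\le k$ and are chosen using $\zeta$ only. Let $Y=\sum_{R'}\zeta_j-\sum_R\zeta_j$.

Under (D1), the residual sum of squares changes by $2t\mu^2-2\mu Y$. Under (D2), the parts of the columns orthogonal to $\boldsymbol\epsilon$ are independent of $\zeta$, so the change is
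$$
\frac{\mu^2}n\big(Y^2+2t\chi^2_{n-1}\big)-2\mu Y\frac{\|\boldsymbol\epsilon\|}{\sqrt n},
$$
where $\chi^2_{n-1}$ is a chi-squared variable. In both designs the change is negative with probability tending to one, provided that
$$
(1-\delta/2-o_P(1))\mu_*\le Y/t=O_P(\mu_*).\tag{4.16}
$$
By passing to subsequences, we need only consider two cases. We use that the maximum of $i$ independent standard normals is $\sqrt{2\log i}+O_P(1)$.

*Case (I): $\mu_1\ge(1-\delta/2)\mu_*$.* Take all supports in which the first $s$ groups are active, $\lfloor s/2\rfloor$ of them with $k+1$ variables and the rest with $k$. Remove the active variable with the smallest $\zeta_j$ among the groups of the first kind. Add the inactive variable with the largest $\zeta_j$ among the groups of the second kind. If $s=1$, make both changes in the single active group.

The new support belongs to the family. There are at least $sk/3$ candidates for removal and $sm/4$ for addition. Hence $Y=\mu_1+O_P(1)$, and (4.16) holds with $t=1$.

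*Case (II): $\mu_1<(1-\delta/2)\mu_*$.* Now $\mu_*=\mu_2$. Put $l=k^{-1}\log G$. Since $\mu_2\le\sqrt{2l}+\mu_1$, we have $l\to\infty$. Take all supports with exactly $s$ active groups, each with $k$ variables.

Let $x$ be the upper $q_0$-quantile of $N(0,1)$, where $q_0=(k/m)le^{-l}$. Then $x\sim\sqrt{2l+2\log(m/k)}$. For large $G$, the probability that an inactive group has at least $k$ scores above $x$ is at least
$$
\binom mkq_0^k(1-q_0)^m\ge(le^{-l})^ke^{-2mq_0}\ge\frac{(l/2)^k}{G}.
$$
There are at least $G/2$ inactive groups, so one of them has this property with probability tending to one.

Let $R'$ consist of the first $k$ such variables in the first such group. Their average score is $x+O_P(1)$. Let $R$ consist of the active variables of the group in which their scores have the smallest sum. That sum is $-\sqrt{2k\log s}+O_P(\sqrt k)$. Hence $Y/k=(1+o_P(1))\mu_2$, and (4.16) holds with $t=k$.

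*Part 2.* Under (D1), $|\vartheta_j|=r_j$, and $K\le2sk$. In Theorem 5, let $T$ consist of $k-1$ other active members of the group of $j$. Then $\chi_{j,T}\ge\sqrt k\,\mu$ and $m\binom m{k-1}\le k(em/k)^k$. The two conditions of that theorem, with $\delta/2$ in place of $\delta$, follow from
$$\mu\ge(1+\delta/2)\mu_*+O\big(1+\sqrt{\log(1/\alpha)}\big),$$
which holds eventually. The conclusion holds along every sequence in the class, and hence uniformly.

*Part 3.* Put $\mu_0=\sqrt{2\log(sk)}$, so that $\mu_0\le\mu_*/2$. By Theorem 4,
$$2\ell_j\le2k^{-1}\log G+2\log(2skm)\le\mu_*^2+2\mu_0^2+2\log2.$$
The expression in braces in (A2) is thus at most $\sqrt{\mu_*^2+2\mu_0^2}+\mu_0+o(\mu_*)$. This is at most $(\sqrt{3/2}+1/2+o(1))\mu_*$ in general, and $\sqrt{3/2}+1/2<2$. It is $(1+o(1))\mu_*$ when $\mu_0=o(\mu_*)$. Under (D2), the stated sample size condition implies (A3). Theorem 3 now applies. ∎

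## 5 Concluding Remarks

A continuous shrinkage prior with the half-thresholding rule can use groups to select variables far below the ungrouped threshold. The product priors of Theorem 1 cannot, because the scale that helps the active members of a group also releases the inactive ones. Fixing the total scale separates the two tasks. The budget controls false selections, and the prior on its allocation determines the power.

Some questions remain open. We assumed a known error variance, and the full Bayes results need orthogonal or independent Gaussian columns, apart from the randomized extension in Remark 3. We proved that the full Bayes rule attains the exact constant only when $\log(sk)=o(\mu_*^2)$. In the remaining regimes the constant is attained by the empirical Bayes rule under (D1). For overlapping groups, (3.1) gives a sufficient condition, which need not be optimal for a particular pattern of overlap. Finally, we have not studied computation, either for the posterior under (2.2) or for the sum over subsets behind (2.5) when the groups are large.
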